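# Lifting the Latent Dimension Makes Every Local Maximum Rate-Optimal in Dynamic Latent Space Models for Poisson Network Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic latent space models for relational events are fitted by local ascent on a nonconcave penalized likelihood. We determine what such a fit recovers in the Poisson distance model with node activities. In the true latent dimension it can fail: the objective can have arbitrarily many local maxima, in which the map turns into its mirror image for part of the observation window. We prove that once the trajectories are fitted in a larger dimension, independent of the numbers of nodes, events and knots, every local maximum is statistically optimal. No initialization, anchoring or bound on the fitted positions is needed. Any local maximum reveals the true dimension and yields the trajectories, up to a single rigid motion for the whole window, at the minimax rate $N^{-r/(2r+1)}$. Here $N$ is the number of events per node and $r$ is the smoothness. The rate has no logarithmic loss and holds when $N$ is only polylogarithmic in the network size.

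## 1 Introduction

Latent space models turn a network into a map on which nearby actors interact more often [Hoff et al., 2002]. With time-stamped interactions the map moves, and the trajectories become the object of interest [Rastelli and Corneli, 2023; Artico and Wit, 2023]. Jian, Cao and Ward [2026] model the events on each dyad as a Poisson process with

$$\log\lambda_{ij}(t)=\beta_i+\beta_j-|z_i(t)-z_j(t)|^2 ,$$

where the $z_i$ are planar spline curves and the $\beta_i$ are activities. They establish identifiability, maximize a penalized likelihood by gradient ascent, and use the fitted paths to tell mobile countries from stationary ones. They also point out that the optimizer can be trapped and that trajectories can be twisted or inverted, and they design an anchored warm start against this. Whether the computed trajectories are close to the true ones is left open.

Existing guarantees for latent space models concern a global optimum or a good starting point. For static inner-product models, Ma et al. [2020] and Tian et al. [2026] analyze projected gradient descent from a spectral initializer. For dynamic models, MacDonald et al. [2022] analyze gradient descent from a suitable initializer, while Zhao et al. [2024] and Loyal [2024] obtain rates for fractional posteriors and their globally optimal variational approximations. These dynamic results control inner products, or positions after a separate orthogonal alignment at each time. Such an alignment removes the very reflections that spoil a trajectory plot.

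A separate literature removes spurious optima by raising the dimension [Burer and Monteiro, 2003]. For least squares on exact, static squared distances, Criscitiello et al. [2025] prove that a relaxation works, and Criscitiello [2026] shows that roughly doubling the dimension suffices. McRae and Boumal [2024] treat orthogonal synchronization, and McRae and Zhang [2026] treat penalized low-rank recovery under restricted isometry. None of these results applies here. The likelihood sees only equal-time inner products, so different times are linked by the roughness penalty alone. Its curvature vanishes as nodes separate, and in a sparse network most dyads have no events.

This paper makes three contributions.

1. **Every local maximum of the lifted objective is accurate.** Above a constant fitting dimension, all local maxima recover the intensities, distances and activities. The error bounds do not grow with the fitting dimension. To our knowledge this is the first guarantee covering all local maxima of a dynamic latent space likelihood.

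2. **Minimax recovery of trajectories in one frame.** Each local maximum determines the true dimension and the trajectories up to one constant orthogonal matrix, at the optimal rate. With an acceleration penalty it also determines velocities and path lengths.

3. **The planar fit can fail.** With or without anchors, the planar objective can have arbitrarily many local maxima whose trajectories are inconsistent.

Section 2 sets up the model, Section 3 states the results, and Section 4 treats computation. Section 5 concludes. All proofs are in the appendices.

## 2 A lifted latent space model for network event data

### 2.1 Data structure and notation

For each pair $1\le i<j\le n$ we observe a set $\mathcal H_{ij}\subset[0,1]$ of event times.

For a matrix $U$ with one row $u_i$ per node, write $u_{ij}=u_i-u_j$ and $|U|^2=n^{-1}\sum_i|u_i|^2$. We call $U$ *centered* if $\sum_i u_i=0$. For vectors, and for matrices not indexed by nodes, $|\cdot|$ is the Euclidean or Frobenius norm. For $n\times n$ matrices we use the unnormalized norms $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

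Fix an integer $r\ge1$. For a function $f$ on $[0,1]$ and $0<\ell\le1$, put

$$\|f\|^2=\int_0^1|f(t)|^2dt,\qquad \|f\|_{(\ell)}^2=\|f\|^2+\ell^{2r}\|f^{(r)}\|^2,\qquad \|f\|_{H^r}=\|f\|_{(1)} .$$

### 2.2 Intensity model

The $\mathcal H_{ij}$ are independent Poisson processes with intensities

$$\lambda^*_{ij}(t)=\frac Nn\,e^{\theta^*_{ij}(t)},\qquad \theta^*_{ij}(t)=\beta_i^*+\beta_j^*-|z^*_{ij}(t)|^2,\qquad z_i^*(t)\in\mathbb R^d . \tag{2.1}$$

The factor $N/n$ separates the overall volume from the activities, so each node has of order $N$ events. For an array $f=(f_{ij}(t))$, define

$$\langle f\rangle=\frac2{n^2}\sum_{i<j}\int_0^1f_{ij}(t)\,dt,\qquad \mathbb Mf=\frac2{nN}\sum_{i<j}\sum_{t\in\mathcal H_{ij}}f_{ij}(t).$$

### 2.3 Roughness penalties and the lifted objective

Let $\varepsilon\in(0,1)$ be a target accuracy and put $h=\varepsilon^{1/r}$. Let $\mathbb S$ be either the Sobolev space $H^r[0,1]$, or the space of splines of a fixed degree $p\ge r$ with simple, equally spaced knots at most $h^2$ apart.

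We fit centered trajectories $Z\in\mathbb S^{n\times k}$, where $k$ may exceed $d$. The activities range over a closed convex set $\mathcal B$ with $\beta^*\in\mathcal B\subset[-B,B]^n$, where $B\ge1$. A box is the main example, and the common-intercept model is another. With $\theta_{ij}=\beta_i+\beta_j-|z_{ij}|^2$, the normalized negative penalized log-likelihood is

$$\mathcal L(Z,\beta)=\langle e^\theta\rangle-\mathbb M\theta+\mu\|Z\|^2+\mathcal P(Z),\qquad \mathcal P(Z)=\sum_{q=1}^r\rho_q\|Z^{(q)}\|^2 . \tag{2.2}$$

The tuning parameters satisfy

$$\varepsilon/B\le\mu\le B\varepsilon,\qquad \varepsilon^2/B\le\rho_r\le B\varepsilon^2,\qquad 0\le\rho_q\le B\varepsilon^2\quad(q<r). \tag{2.3}$$

For $r=2$ and $p=3$, the penalty $\mathcal P$ is the velocity and acceleration penalty of Jian et al. [2026]. Besides raising $k$, we change their estimator in three ways: the anchors are dropped, the activities are bounded, and their weak coefficient ridge becomes an $L^2$ ridge of size $\varepsilon$. Centering loses nothing. The mean path enters (2.2) only through an additive positive definite quadratic term, so it vanishes at every unconstrained local minimizer.

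### 2.4 Stable points

We call $(Z,\beta)$ *stable* if, for all centered $V\in\mathbb S^{n\times k}$ and all $\beta'\in\mathcal B$,

$$|D_Z\mathcal L[V]|\le\varepsilon^2\|V\|_{H^r},\qquad D_Z^2\mathcal L[V,V]\ge-\varepsilon^2\|V\|^2_{H^r},\qquad D_\beta\mathcal L[\beta'-\beta]\ge-\varepsilon^2 . \tag{2.4}$$

Every local maximum of the penalized likelihood is stable. So is every point that is locally optimal in $Z$ and in $\beta$ separately, which is the relevant notion for an alternating algorithm.

## 3 Local maxima of the penalized likelihood

We use three conditions on the true trajectories, with a constant $\kappa\ge1$.

- **(C1)** $Z^*(t)$ is centered, $|z_i^*(t)|\le\kappa$ for all $i,t$, and $\|Z^{*(r)}\|\le\kappa$.
- **(C2)** $\Sigma(t):=n^{-1}Z^*(t)^\top Z^*(t)\succeq\kappa^{-1}I_d$ for all $t$.
- **(C3)** $Z^*(t)^\top\dot Z^*(t)$ is symmetric for almost every $t$.

Condition (C3) only chooses a frame. Among all paths with the given distances, it selects the one that minimizes $\|\dot Z^*\|$, so no motion is attributed to a rotation of the whole map. This is the zero-angular-momentum frame of many-body mechanics [Littlejohn and Reinsch, 1997]; Dalla Riva [2026] studies the corresponding geometry for random dot product graphs. Any path satisfying (C1) and (C2) can be rotated into this frame by solving (B.7) below, at the cost of enlarging $\kappa$. The frame is unique up to a constant orthogonal matrix.

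For a large constant $A$, the sample size condition is

$$\varepsilon\le1/A,\qquad \varepsilon^{-2}\max\{h^{-1},\,Ah^{-1/2}\log n\}\le N\le n^2 . \tag{3.1}$$

Within the range $N\le n^2$, it allows $\varepsilon\to0$ whenever $N/\log n\to\infty$. It allows

$$\varepsilon=N^{-r/(2r+1)}\quad\text{whenever}\quad (A\log n)^{4r+2}\le N\le n^2 . \tag{3.2}$$

### 3.1 Accuracy of every local maximum

**Theorem 1.** *There are constants $k_0,A,C$, depending only on $(d,r,p,B,\kappa)$, with the following property. Assume (C1), (C2) and (3.1). With probability at least $1-2/n$, simultaneously for all $k\ge k_0$ and all tuning parameters in (2.3), every stable point satisfies*

$$\big\langle(e^\theta-e^{\theta^*})^2\big\rangle^{1/2}+\Big\langle\big||z_{ij}|^2-|z^*_{ij}|^2\big|\Big\rangle+\frac1n\sum_i|\beta_i-\beta_i^*|\le C\varepsilon,\qquad \|Z\|_{H^r}\le C .$$

Since $C$ does not depend on $k$, the threshold $k_0$ need not be known. Any $k$ that diverges with $n$, however slowly, eventually suffices.

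The proof averages the second-order condition over a random direction. We borrow this device from work on semidefinite relaxations and synchronization [Mei et al., 2017; McRae and Boumal, 2024]; Criscitiello et al. [2025] use it for distances. Our direction is a random copy of the true path, minus a correction built from the time-varying regression of the fit on the truth. The correction may be as rough as the fit itself. On average, however, its roughness is only a fraction $O(1/k)$ of that of the fit, so the penalty absorbs it.

### 3.2 Recovery of the trajectories

A stable point is returned to the true dimension as follows. Let $\widehat G(t)$ be the matrix $n^{-1}Z(t)Z(t)^\top$ with its eigenvalues below $\varepsilon^{1/4}$ set to zero. Choose an $H^1$ path $X(t)$ of full column rank with

$$n^{-1}XX^\top=\widehat G,\qquad X^\top\dot X\ \text{symmetric}. \tag{3.3}$$

Thus $X$ consists of the leading principal components, aligned continuously in time. The construction uses neither $d$ nor $Z^*$.

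**Theorem 2.** *In the setting of Theorem 1, assume also (C3). On the same event, every stable point has the following properties.*

1. *$\widehat G(t)$ has rank $d$ for every $t$. A solution of (3.3) exists and is unique up to a constant orthogonal matrix.*
2. *There is a single $O_0\in O(d)$ with $\|X-Z^*O_0\|\le C\varepsilon$.*
3. *If $r\ge2$, then $\|\dot X-\dot Z^*O_0\|\le C\varepsilon^{1-1/r}$. In particular, the path lengths satisfy*
$$\frac1n\sum_i\Big(\int_0^1|\dot x_i|\,dt-\int_0^1|\dot z_i^*|\,dt\Big)^2\le C\varepsilon^{2-2/r}.$$

Part 3 justifies comparing actors by distance travelled, in a frame that does not depend on a choice of anchors. Under (3.2), the rate in part 2 cannot be improved.

**Proposition 3.** *Let $\kappa$ and $n$ be sufficiently large in terms of $(d,r)$, and let $N\ge1$ and $\beta^*=0$. There is $c=c(d,r)>0$ such that*

$$\inf_{X}\ \sup_{Z^*}\ \Pr\Big\{\min_{O\in O(d)}\|X-Z^*O\|\ge cN^{-r/(2r+1)}\Big\}\ge c,$$

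*where $X$ ranges over all estimators and $Z^*$ over all paths satisfying (C1)–(C3).*

### 3.3 Failure of the planar fit

**Theorem 4.** *Fix $r,p,B$ and an integer $J\ge1$. There are constants $\kappa,A,c>0$ and, for each large $n$, a truth with $d=2$ and $\beta^*=0$ satisfying (C1)–(C3), for which the following holds under (2.3) and (3.1). With probability at least $1-3/n$, the objective $\mathcal L$ with $k=2$ has at least $2^J-1$ local minimizers, no two related by a rigid motion, each satisfying*

$$\min_{O\in O(2)}\|Z-Z^*O\|\ge c,\qquad \int_0^1\min_{O\in O(2)}|Z(t)-Z^*(t)O|^2dt\ge ch . \tag{3.4}$$

*This remains true if $\mu$ is any number in $(0,B\varepsilon]$. It also remains true if centering is replaced by the anchors of Jian et al. [2026], which hold node 1 at the origin and node 2 on the first axis.*

The first inequality says that the trajectories are inconsistent. The second says that even a separate alignment at each time leaves a squared error of order $N^{-1/(2r+1)}$ under (3.2), against the optimal $N^{-2r/(2r+1)}$.

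The truth is a ring that repeatedly flattens into a narrow ellipse. It satisfies the identifiability conditions of Jian et al. [2026]. A planar fit can reverse its orientation cheaply while the ellipse is narrow, and cannot undo the reversal by local moves. The same mechanism pins phase boundaries at narrow necks [Kohn and Sternberg, 1989]. Theorems 1 and 2 apply to these same data once $k\ge k_0$.

## 4 Estimation

If a point is not stable, the violated inequality in (2.4) supplies a descent direction. For a spline space and a box $\mathcal B$, checking the three inequalities takes a linear solve, a generalized eigenvalue computation and a coordinatewise sign check.

**Proposition 5.** *Start from any feasible $(Z_0,\beta_0)$. While the current point is not stable, minimize $\mathcal L$ along a line in $Z$, or a segment in $\beta$, whose direction violates (2.4). On the event of Theorem 1, this procedure reaches a stable point within $Cn\varepsilon^{-6}(1+|\mathcal L(Z_0,\beta_0)|)$ steps.*

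For $k\ge k_0$, local search from any starting point, including $Z_0=0$, therefore produces the estimates of Theorems 1 and 2.

## 5 Conclusion

The bad local maxima of the dynamic latent distance model are caused by fitting it in the dimension in which it will be drawn. After a lift of bounded size, every local maximum yields minimax-optimal trajectories in one common frame, and the drawing can be made afterwards.

The results have limits. They show that all local maxima are accurate, not that they coincide. The value of $k_0$ given by the proof is exponential in $B+\kappa^2$, and we do not know whether a threshold depending only on $d$ exists. The activities are assumed bounded, and their rate is not claimed to be optimal. The tuning (2.3) presumes that the smoothness $r$ is known.

## Appendix A. Preliminary estimates

Constants $c,C$ depend only on $(d,r,p,B,\kappa)$, and never on $n,N,k,\varepsilon$ or $A$. We assume (C1), (C2) and (3.1). In particular $1/n\le\varepsilon\le h$ and $h^{2r}=\varepsilon^2$.

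### A.1 Sobolev and spline inequalities

We use three standard facts for functions with values in a Euclidean space. Their constants do not depend on its dimension.

First, on an interval $I$ of length between $\ell/2$ and $\ell$,

$$\ell\sup_I|f|^2+\sum_{q=0}^r\ell^{2q}\int_I|f^{(q)}|^2\le C\int_I\big(|f|^2+\ell^{2r}|f^{(r)}|^2\big). \tag{A.1}$$

This is the rescaled scalar Sobolev inequality, summed over coordinates. By *$\ell$-cells* we mean the $\lceil1/\ell\rceil$ equal subintervals of $[0,1]$.

Second, for any bilinear product with $|fg|\le|f||g|$,

$$\|fg\|_{H^r}\le C\big(\sup|f|\,\|g\|_{H^r}+\sup|g|\,\|f\|_{H^r}\big). \tag{A.2}$$

This follows from the Leibniz rule, Hölder's inequality and the Gagliardo–Nirenberg inequality $\|f^{(q)}\|_{L^{2r/q}}\le C(\sup|f|)^{1-q/r}\|f\|_{H^r}^{q/r}$. The proof of the latter by extension and integration by parts is valid in any Hilbert space.

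Third, there is a linear map $\Pi:H^r\to\mathbb S$ with

$$\|f-\Pi f\|_{(h^2)}\le C\varepsilon^2\|f^{(r)}\|,\qquad\text{and hence}\qquad\|\Pi f\|_{H^r}\le C\|f\|_{H^r}. \tag{A.3}$$

For $\mathbb S=H^r$, take the identity. For splines with knot spacing $\eta\le h^2$, take a local quasi-interpolant, which satisfies $\|(f-\Pi f)^{(q)}\|\le C\eta^{r-q}\|f^{(r)}\|$ for $0\le q\le r$ [Schumaker, 2007, Chapter 6]. Applied entrywise, $\Pi$ preserves centering.

### A.2 The noise

Put

$$\nu(f)=\mathbb Mf-\langle e^{\theta^*}f\rangle,\qquad \zeta(\ell)=\sqrt{\frac{\log n}{N\ell}}+\frac{\log n}{N\ell}.$$

Condition (3.1) gives

$$(Nh)^{-1/2}\le\varepsilon,\qquad\zeta(1)\le\zeta(\sqrt h)\le2A^{-1/2}\varepsilon,\qquad\zeta(h^2)\le2 . \tag{A.4}$$

**Lemma 6.** *With probability at least $1-2/n$, the following hold for all $\ell\in(0,1]$, all $H^r$ paths $U,V$ with any common number of columns, all $b\in\mathbb R^n$ and all $H^r$ paths $E$ with $d$ columns:*

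1. $|\nu(u_{ij}\cdot v_{ij})|\le C\zeta(\ell)\|U\|_{(\ell)}\|V\|_{(\ell)}$;
2. $|\nu(b_i+b_j)|\le C\zeta(1)\,n^{-1}\sum_i|b_i|$;
3. $|\nu(z^*_{ij}\cdot e_{ij})|\le C\varepsilon\|E\|_{(h)}$.

*Proof.* Let $L_{ij}$ be the Laplacian of the single edge $ij$, and set

$$\Xi(t)=\frac2N\sum_{i<j}\Big(\#(\mathcal H_{ij}\cap[0,t])-\int_0^t\lambda^*_{ij}\Big)L_{ij}.$$

We have $\|L_{ij}\|_{\rm op}=2$, $L_{ij}^2=2L_{ij}$ and $\sum_{i<j}L_{ij}\preceq nI$. Thus $\Xi(t)-\Xi(s)$ has jumps of norm $4/N$ and matrix variance at most $C|t-s|/N$.

The matrix Bernstein inequality [Tropp, 2012, Theorem 1.4] bounds the norm of a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $a$ and with total variance at most $v$, by $C(\sqrt{v\log n}+a\log n)$ with probability at least $1-n^{-5}$. It extends to Poisson counts by binomial approximation. Apply it to all pairs $s,t$ on a grid of mesh $n^{-2}$.

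For $t$ between consecutive grid points $t_-$ and $t_+$, monotonicity of the counts gives $\Xi(t_-)-Cn^{-2}I\preceq\Xi(t)\preceq\Xi(t_+)+Cn^{-2}I$. Since $n^{-2}\le1/N$, with probability at least $1-1/n$ we obtain

$$\|\Xi(t)-\Xi(s)\|_{\rm op}\le C\ell\zeta(\ell)\quad\text{whenever }|t-s|\le\ell .$$

Part 2 follows from $\nu(b_i+b_j)=n^{-1}\sum_ib_i\Xi_{ii}(1)$. For part 1, write $\nu(u_{ij}\cdot v_{ij})=n^{-1}\int\operatorname{tr}(U^\top d\Xi\,V)$. After integration by parts, an $\ell$-cell $I$ contributes at most

$$C\ell\zeta(\ell)\Big(\sup_I|U||V|+\int_I\big(|\dot U||V|+|U||\dot V|\big)\Big).$$

Apply (A.1) and sum over cells by Cauchy–Schwarz.

For part 3, work in the Hilbert space with norm $\|\cdot\|_{(h)}$. For $x=(i,j,t)$, let $\phi_x$ represent the functional $E\mapsto 2(nN)^{-1}z^*_{ij}(t)\cdot e_{ij}(t)$. It is supported on rows $i$ and $j$, and (A.1) gives $\|\phi_x\|_{(h)}^2\le C/(nN^2h)$. The norm $\Gamma$ of the functional in part 3 is the norm of the compensated Poisson integral of $\phi_x$. Writing $m(dx)$ for the intensity measure,

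$$\mathbb E\Gamma^2=\int\|\phi_x\|_{(h)}^2\,dm\le\frac C{Nh},\qquad \operatorname{Var}\Gamma^2=2\iint(\phi_x,\phi_y)_{(h)}^2\,dm\,dm+\int\|\phi_x\|_{(h)}^4\,dm\le\frac C{n(Nh)^2}.$$

The last bound holds because the inner product vanishes unless the two dyads share a node, and such pairs have mass at most $CnN^2$. Chebyshev's inequality and (A.4) finish the proof. ∎

From now on we work on this event.

### A.3 The geometry of an arbitrary fit

Let $Z$ be any centered $H^r$ path and let $\beta\in\mathcal B$. Define

$$b=\beta-\beta^*,\qquad\delta=\theta-\theta^*,\qquad W=n^{-1}\Sigma^{-1}Z^{*\top}Z\in\mathbb R^{d\times k}.$$

Thus $Z^*W$ is the projection of $Z$ onto the columns of $Z^*$. With $\psi(x)=x^2/(1+|x|)$, put

$$\Psi(t)=\frac1{n^2}\sum_{i\ne j}\psi(\delta_{ij}(t)),\qquad M^2=1+\varepsilon^{-2}\int_0^1\Psi+\|Z^{(r)}\|^2 .$$

The function $\psi$ is convex and satisfies

$$\psi(2x)\le4\psi(x),\quad |x|\le\sqrt{\psi(x)}+\psi(x),\quad x(e^x-1)\ge\psi(x),\quad e^x-1-x\ge\tfrac12\psi(x). \tag{A.5}$$

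**Lemma 7.** *At each time, $|Z|^2\le C(1+\Psi)$. If $|Z|\le a$, then*

$$|I-WW^\top|^2+|Z^*-ZW^\top|^2\le C_a(\Psi+n^{-2}).$$

*The constants depend on $Z^*$ only through $d$ and bounds on $\max_i|z_i^*|$ and $|\Sigma^{-1}|$ at that time.*

*Proof.* Set $\delta_{ii}=2b_i$ and $s_i=n^{-1}\sum_j|\delta_{ij}|$. By centering,

$$|z_i|^2\le n^{-1}\sum_j|z_{ij}|^2\le C+s_i .$$

Averaging over $i$ and using (A.5) proves the first claim.

With $\alpha_i=b_i-|z_i|^2+|z_i^*|^2$, we have $\delta_{ij}=\alpha_i+\alpha_j+2(z_i\cdot z_j-z_i^*\cdot z_j^*)$. Hence

$$g_i:=\frac1n\sum_j\delta_{ij}z_j^*=\frac1n\sum_j\alpha_jz_j^*+2\Sigma(Wz_i-z_i^*).$$

The last term averages to zero over $i$, so $|Z^*-ZW^\top|^2\le Cn^{-1}\sum_i|g_i|^2$.

The definition of $g_i$ gives $|g_i|\le Cs_i$. Its second expression gives $|g_i|^2\le C_a(1+|z_i|^2)\le C_a(1+s_i)$. Together these yield $|g_i|^2\le C_a\psi(s_i)$. Separating the diagonal term and using Jensen's inequality,

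$$\psi(s_i)\le 2n^{-1}\sum_{j\ne i}\psi(\delta_{ij})+Cn^{-2}.$$

This bounds $|Z^*-ZW^\top|$. Finally, $\Sigma(I-WW^\top)=n^{-1}Z^{*\top}(Z^*-ZW^\top)$. ∎

In particular $\|Z\|_{H^r}\le CM$. Call $f$ *tame* if $\sup|f|\le C$ and $\|f\|_{H^r}\le CM$. By (A.2), a product of a bounded number of tame functions is tame. Both $Z^*$ and $\Sigma^{-1}$ are tame. The fit $Z$ need not be, so we cut it off where it is large.

**Lemma 8.** *There is a function $\chi:[0,1]\to[0,1]$ such that $\chi$, $\chi Z$ and $\chi W$ are tame and*

$$F:=Z^*-\chi^2ZW^\top\quad\text{satisfies}\quad\|F\|\le C\varepsilon M .$$

*There are also paths $E,Y$ with*

$$ZZ^\top-Z^*Z^{*\top}=Z^*E^\top+EZ^{*\top}+YY^\top,\qquad\|E\|\le C\varepsilon M,\qquad\|E\|_{H^r}+\|Y\|_{H^r}\le CM . \tag{A.6}$$

*If $\varepsilon^2M^2\le h$, then $Z^{*\top}Y=0$. If $k=d$, then $\|Y\|\le C\varepsilon M$.*

*Proof.* For each $h$-cell $I$, put $a_I=\int_I(\Psi+\varepsilon^2|Z^{(r)}|^2)$. Then $\sum_Ia_I\le\varepsilon^2M^2$. Lemma 7 and (A.1) give

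$$h\sup_I|Z|^2+\sum_{q\le r}h^{2q}\int_I|Z^{(q)}|^2\le C(h+a_I). \tag{A.7}$$

Call $I$ *bad* if $a_I>h$, and *marked* if it is bad or adjacent to a bad cell. Then $|Z|\le C$ off the bad cells, and $\sum_{I\text{ marked}}(h+a_I)\le4\varepsilon^2M^2$.

Choose a smooth $\vartheta:[0,1]\to[0,\pi/2]$ that equals $\pi/2$ on bad cells, equals $0$ on unmarked cells, and satisfies $|\vartheta^{(q)}|\le Ch^{-q}$ for $q\le r$. Put $\chi=\cos\vartheta$ and $\omega=\sin\vartheta$. The Leibniz rule and (A.7) give

$$\|1-\chi\|_{(h)}+\|(1-\chi)Z\|_{(h)}+\|\omega Z\|_{(h)}\le C\varepsilon M .$$

Since $\|f\|_{H^r}\le\varepsilon^{-1}\|f\|_{(h)}$, the functions $\chi$ and $\chi Z$ are tame, and $\|\omega Z\|_{H^r}\le CM$. Therefore $\widetilde W:=\chi W$ and $F$ are tame. The marked cells have total length at most $4\varepsilon^2M^2$, and on them $|F|\le C$. On the other cells $\chi=1$ and Lemma 7 applies. This gives $\|F\|\le C\varepsilon M$.

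Now define

$$Y_1=\chi Z-Z^*\widetilde W,\qquad Y=[\,Y_1,\ \omega Z\,],\qquad E=\tfrac12Z^*(\widetilde W\widetilde W^\top-I)+Y_1\widetilde W^\top .$$

The identity in (A.6) follows from $\chi^2+\omega^2=1$, and $E$ and $Y_1$ are tame. Since $Z^{*\top}Y_1=0$, the two terms in

$$-F=Z^*(\widetilde W\widetilde W^\top-I)+Y_1\widetilde W^\top$$

are orthogonal. Hence $|E|\le|F|$, which completes (A.6).

If $\varepsilon^2M^2\le h$, no cell is bad, so $\omega=0$ and $Z^{*\top}Y=0$.

Suppose $k=d$. Where $|F|$ is below a small constant, the square matrix $\widetilde W$ has singular values at least $1/2$, so $|Y_1|\le2|F|$. Elsewhere $|Y_1|\le C|F|$ because $Y_1$ is bounded. Hence $\|Y\|\le C\varepsilon M$. ∎

The ridge acts as a nuclear norm penalty on $ZZ^\top$, and we use it as in Negahban and Wainwright [2011]. The term $YY^\top$ is controlled at the coarser time scale $\sqrt h$, which keeps logarithms out of the rate.

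**Lemma 9.** *For $0<\mu\le B\varepsilon$, let $\mathcal T=\nu(\delta)-\mu(\|Z\|^2-\|Z^*\|^2)$. Then*

$$\Big\langle\big||z_{ij}|^2-|z_{ij}^*|^2\big|\Big\rangle+\frac1n\sum_i|b_i|\le C(\varepsilon M+\varepsilon^2M^2+\|Y\|^2), \tag{A.8}$$

$$\mathcal T\le C\varepsilon^2M+CA^{-1/2}\big(\varepsilon^2M^2+\varepsilon\|Y\|^2\big)-\mu\|Y\|^2 . \tag{A.9}$$

*Proof.* By (A.6),

$$b_i+b_j-\delta_{ij}=|z_{ij}|^2-|z^*_{ij}|^2=2z^*_{ij}\cdot e_{ij}+|y_{ij}|^2 .$$

This bounds the first term of (A.8). By (A.5), $\langle|\delta|\rangle\le\varepsilon M+\varepsilon^2M^2$, so it also bounds $\langle|b_i+b_j|\rangle$. For distinct $i,j,l$ we have $2|b_i|\le|b_i+b_j|+|b_i+b_l|+|b_j+b_l|$. Averaging over triples completes (A.8).

For (A.9), apply Lemma 6 and (A.4), with $\ell=\sqrt h$ in the second line:

$$\begin{aligned}
|\nu(z^*_{ij}\cdot e_{ij})|&\le C\varepsilon\|E\|_{(h)}\le C\varepsilon^2M,\\
|\nu(|y_{ij}|^2)|&\le CA^{-1/2}\varepsilon\,(\|Y\|^2+\varepsilon M^2),\\
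|\nu(b_i+b_j)|&\le CA^{-1/2}\varepsilon\,(\varepsilon M+\varepsilon^2M^2+\|Y\|^2).
\end{aligned}$$

Taking traces in (A.6) gives $\|Z\|^2-\|Z^*\|^2\ge\|Y\|^2-C\varepsilon M$. These four bounds prove (A.9). ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

Let $(Z,\beta)$ be stable. We show that $M\le C$ and $\|Y\|^2\le C\varepsilon$.

**Step 1: the optimality conditions.** Define the symmetric form

$$\mathcal S(U,V)=\mathbb M(u_{ij}\cdot v_{ij})-\langle e^\theta u_{ij}\cdot v_{ij}\rangle+\frac\mu n\int_0^1\operatorname{tr}(UV^\top).$$

It is a linear functional of the matrix path $UV^\top+VU^\top$, whatever the number of columns. Writing $\mathcal P(\cdot,\cdot)$ for the bilinear form of $\mathcal P$, differentiation gives

$$\tfrac12D_Z\mathcal L[V]=\mathcal S(Z,V)+\mathcal P(Z,V),\qquad \tfrac12D^2_Z\mathcal L[V,V]=\mathcal S(V,V)+\mathcal P(V)+2\langle e^\theta(z_{ij}\cdot v_{ij})^2\rangle .$$

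Because $xe^{-x}\le1$, the following bounds hold however large $Z$ is:

$$e^{\theta_{ij}}(1+|z_{ij}|^2)\le C,\qquad|\mathcal S(U,V)|\le C\|U\|_{(h^2)}\|V\|_{(h^2)},\qquad\mathcal P(V)\le C\varepsilon^2\|V\|_{H^r}^2 . \tag{B.1}$$

The second uses Lemma 6 with $\ell=h^2$. By (A.3), it implies $|\mathcal S(U,V-\Pi V)|\le C\varepsilon^2\|U\|_{H^r}\|V\|_{H^r}$.

Apply (2.4) to $\Pi V$ and use these bounds to replace $\Pi V$ by $V$. For every centered $H^r$ path $V$ with $k$ columns, we obtain

$$|\mathcal S(Z,V)|\le C\varepsilon^2M\|V\|_{H^r}, \tag{B.2}$$

$$0\le\mathcal S(V,V)+4\langle e^\theta(z_{ij}\cdot v_{ij})^2\rangle+C\varepsilon^2\|V\|_{H^r}^2 . \tag{B.3}$$

**Step 2: a random direction.** Let $R\in\mathbb R^{d\times k}$ have independent normal entries with mean $0$ and variance $1/k$, constant in time. With $\chi$ from Lemma 8, take the centered path

$$V=Z^*R-\chi^2ZR^\top W .$$

We average the three terms of (B.3) over $R$.

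For the first term, the identities

$$\mathbb ERR^\top=I_d,\qquad \mathbb ERW^\top R=W/k,\qquad \mathbb ER^\top WW^\top R=|W|^2I_k/k$$

give

$$\mathbb EVV^\top=Z^*Z^{*\top}+\frac1{2k}(ZU^\top+UZ^\top),\qquad U=\chi^4|W|^2Z-2\chi^2Z^*W .$$

The path $U$ is centered and tame. By (B.2),

$$\mathbb E\,\mathcal S(V,V)=\mathcal S(Z^*,Z^*)+k^{-1}\mathcal S(Z,U)\le\mathcal S(Z^*,Z^*)+C\varepsilon^2M^2/k .$$

For the second term, $z_{ij}\cdot v_{ij}=(Rz_{ij})\cdot f_{ij}$, where $f_i$ are the rows of $F$ in Lemma 8. By (B.1),

$$\mathbb E\langle e^\theta(z_{ij}\cdot v_{ij})^2\rangle=k^{-1}\langle e^\theta|z_{ij}|^2|f_{ij}|^2\rangle\le C\|F\|^2/k\le C\varepsilon^2M^2/k .$$

For the third term, entry $(i,l)$ of $\chi^2ZR^\top W$ equals $\sum_{a,m}R_{am}(\chi Z)_{im}(\chi W)_{al}$. The expected squared $H^r$ norm of this matrix is therefore $k^{-1}\|(\chi Z)\otimes(\chi W)\|^2_{H^r}$, where $|f\otimes g|=|f||g|$. By (A.2), $\mathbb E\|V\|_{H^r}^2\le C+CM^2/k$.

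Substituting the three bounds into (B.3) yields

$$-\mathcal S(Z^*,Z^*)\le C\varepsilon^2+C\varepsilon^2M^2/k . \tag{B.4}$$

**Step 3: comparison with the truth.** Directly from the definitions,

$$\mathcal S(Z^*,Z^*)-\mathcal S(Z,Z)+D_\beta\mathcal L[\beta^*-\beta]=\mathcal T-\langle(e^\theta-e^{\theta^*})\delta\rangle .$$

Stability gives $\mathcal S(Z,Z)\le-\mathcal P(Z)+C\varepsilon^2M$ and $D_\beta\mathcal L[\beta^*-\beta]\ge-\varepsilon^2$. Together with (B.4),

$$\langle(e^\theta-e^{\theta^*})\delta\rangle+\mathcal P(Z)\le\mathcal T+C\varepsilon^2M+C\varepsilon^2M^2/k .$$

By (A.5) and (2.3), the left side is at least $c\varepsilon^2(M^2-1)$. Inserting (A.9) and $\mu\ge\varepsilon/B$, we find

$$c\varepsilon^2M^2+B^{-1}\varepsilon\|Y\|^2\le C\varepsilon^2M+C(k^{-1}+A^{-1/2})\varepsilon^2M^2+CA^{-1/2}\varepsilon\|Y\|^2 .$$

Choose $k_0$ and $A$ so large that the last two terms are at most half the left side. Then

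$$M\le C,\qquad\|Y\|^2\le C\varepsilon . \tag{B.5}$$

The theorem follows from (A.8), from $\|Z\|_{H^r}\le CM$, and from $(e^\theta-e^{\theta^*})^2\le C\min(\delta^2,1)\le C\psi(\delta)$. ∎

### B.2 Proof of Theorem 2

**Step 1: spectral truncation.** Put $G=ZZ^\top/n$ and $G^*=Z^*Z^{*\top}/n$. For large $A$, (B.5) gives $\varepsilon^2M^2\le h$, so $Z^{*\top}Y=0$. The inequality $\sup|f|^2\le\|f\|^2+2\|f\|\|\dot f\|$, with (A.6) and (B.5), gives

$$\sup|E|+\sup|Y|^2\le C\sqrt\varepsilon .$$

Hence $\sup_t\|G-G^*\|_F\le C\sqrt\varepsilon$. The $d$ nonzero eigenvalues of $G^*$ lie in $[\kappa^{-1},\kappa^2]$. For large $A$, Weyl's inequality shows that $\widehat G$ has rank $d$ at every time.

We can write $\widehat G=\Phi(G)$, where $\Phi(G)=(2\pi i)^{-1}\oint w(wI-G)^{-1}dw$ and the contour is the circle with diameter $[1/(2\kappa),\kappa^2+1]$. On symmetric matrices within $1/(4\kappa)$ of some $G^*(t)$, the resolvents have operator norm at most $4\kappa$. The derivatives of $\Phi$ up to order $r$ are therefore bounded there in Frobenius norm, independently of $n$.

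Since $Z^{*\top}Y=0$, we have $\Phi(G^*+YY^\top/n)=G^*$. The mean value theorem and the chain rule give

$$\|\widehat G-G^*\|_F\le C|E|,\qquad\sum_{q\le r}\int_0^1\|\widehat G^{(q)}\|_F^2\le C .$$

**Step 2: an auxiliary factor.** Let $X_0=\widehat GZ^*(Z^{*\top}\widehat GZ^*/n)^{-1/2}$ and $K=X_0-Z^*$. The matrix being inverted is within $C\sqrt\varepsilon$ of $\Sigma^2$. Since $\widehat G$ has rank $d$, we have $X_0X_0^\top/n=\widehat G$. The same formula returns $Z^*$ when $\widehat G$ is replaced by $G^*$. Therefore

$$|K|\le C|E|,\qquad\|K\|\le C\varepsilon,\qquad\|X_0\|_{H^r}\le C,\qquad Z^{*\top}K\text{ is symmetric}. \tag{B.6}$$

**Step 3: the frame.** Every $H^1$ factor of $n\widehat G$ with $d$ columns has the form $X=X_0O$, for an $H^1$ path $O$ in $O(d)$. Put $\Sigma_0=X_0^\top X_0/n$, so that $\Sigma_0\succeq I/(2\kappa)$. The matrix $X^\top\dot X$ is symmetric exactly when

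$$\dot O=\Omega O,\qquad\Sigma_0\Omega+\Omega\Sigma_0=n^{-1}(\dot X_0^\top X_0-X_0^\top\dot X_0). \tag{B.7}$$

The second equation has a unique solution $\Omega$, which is skew-symmetric and square integrable. The first then determines $O$ from $O_0=O(0)$. This proves part 1.

Next, expand

$$X_0^\top\dot X_0=Z^{*\top}\dot Z^*+\tfrac d{dt}(Z^{*\top}K)-\dot Z^{*\top}K+K^\top\dot X_0 .$$

The first two terms are symmetric by (C3) and (B.6). Hence $|\Omega|\le C|K|(|\dot Z^*|+|\dot X_0|)$, and Cauchy–Schwarz gives

$$\sup_t|O(t)-O_0|\le\int_0^1|\Omega|\le C\varepsilon .$$

Part 2 follows from $X-Z^*O_0=KO+Z^*(O-O_0)$.

For $r\ge2$, both $|\dot Z^*|$ and $|\dot X_0|$ are bounded, so $\|\Omega\|\le C\varepsilon$. Also $h\|\dot K\|\le C\|K\|_{(h)}\le C\varepsilon$ by (A.1). The identity

$$\dot X-\dot Z^*O_0=\dot KO+\dot Z^*(O-O_0)+X_0\Omega O$$

now gives the velocity bound. The bound on path lengths follows by the triangle inequality and Cauchy–Schwarz. ∎

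### B.3 Proof of Proposition 3

Let $\varepsilon=N^{-r/(2r+1)}$ and $h=\varepsilon^{1/r}$. Form $\lfloor n/2^d\rfloor$ groups of $2^d$ nodes, and put any remaining nodes at the origin. Place the nodes of group $g$ at the points $(\pm x_g(t),\pm1,\dots,\pm1)$, where

$$x_g=1+a\varepsilon\sum_I\tau_{gI}\varphi_I,\qquad\tau_{gI}\in\{0,1\}.$$

Here $0<a\le1$, and $\varphi_I$ is a fixed smooth nonnegative bump rescaled in time to the $h$-cell $I$. Conditions (C1) and (C2) hold for large $\kappa$. Condition (C3) holds because $Z^{*\top}\dot Z^*$ is diagonal.

The Varshamov–Gilbert bound supplies $e^{cn/h}$ arrays $\tau$, any two of which differ in a fixed fraction of their entries. Orthogonal maps preserve each $|z_i(t)|$, so the corresponding paths are at distance at least $ca\varepsilon$ after any alignment. Their Kullback–Leibler divergences are at most $CnNa^2\varepsilon^2=Ca^2n/h$. For small $a$, Fano's method [Tsybakov, 2009, Theorem 2.5] gives the claim. ∎

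### B.4 Proof of Theorem 4

Let $(u_1,v_1)=(0,0)$. Let $(u_i,v_i)$, $2\le i\le n$, be equally spaced on the unit circle, with $(u_2,v_2)=(1,0)$. Fix disjoint closed intervals $I_0,\dots,I_J\subset[0,1]$ of positive length, in increasing order. Let $g:[0,1]\to[\gamma,1]$ be smooth, equal to $1$ on every $I_l$, and equal to $\gamma$ on a subinterval of each gap between them. Set

$$z_i^*(t)=(u_i,\ g(t)v_i).$$

Then $\Sigma=\frac{n-1}{2n}\operatorname{diag}(1,g^2)$, and (C1)–(C3) hold with $\kappa$ depending on $g$.

In this proof, unprimed constants depend only on $(r,p,B)$. Primed constants may also depend on $J$, the intervals and $g$. We choose $\gamma$ first and $A$ afterwards.

Write $\mathcal L^*=\mathcal L(Z^*,0)$. For an anchored path, $M$ refers to its centered version. Centering does not increase $\mathcal L$ and leaves $W$ unchanged, so the argument covers both parameter spaces.

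**Step 1: a lower bound on the objective.** For centered $Z$,

$$\mathcal L-\mathcal L^*=\langle e^{\theta^*}(e^\delta-1-\delta)\rangle+\mathcal P(Z)-\mathcal P(Z^*)-\mathcal T .$$

Here $e^{\theta^*}\ge e^{-4}$. Since $k=d$, Lemma 8 gives $\|Y\|\le C'\varepsilon M$. By (A.5) and (A.9), for large $A$ and any $0<\mu\le B\varepsilon$,

$$\mathcal L-\mathcal L^*\ge c_1\varepsilon^2M^2-C'\varepsilon^2 . \tag{B.8}$$

**Step 2: the cost of a reversal.** Suppose that $\varepsilon^2M^2\le h$ and $\det W(t_0)=0$. By (A.7), the centered path satisfies $\sup|Z|\le C$ and

$$|Z(t)-Z(t_0)|\le C(|t-t_0|/h)^{1/2}\quad\text{for }|t-t_0|\le h .$$

Hence the least singular value of $W$ is at most $1/2$ on an interval of length $c'h$.

Suppose further that $t_0\in I_l$. On $I_l$ the truth is the fixed unit ring, so this interval can be taken inside $I_l$ with length $ch$. On it $|I-WW^\top|\ge3/4$, and Lemma 7 gives $\Psi\ge c$ because $n\ge A$ is large. Thus there is an unprimed $c_2\in(0,1]$ such that

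$$\varepsilon^2M^2<c_2h\quad\Longrightarrow\quad\det W\ne0\ \text{ on }I_0\cup\dots\cup I_J .$$

Let $\mathcal U=\{\mathcal L\le\mathcal L^*+c_1c_2h/2\}$. Since $\varepsilon^2\le h^2$, (B.8) shows that $\varepsilon^2M^2<c_2h$ on $\mathcal U$ when $A$ is large. So $\mathcal U$ is the disjoint union of sets $\mathcal U_\tau$, $\tau\in\{\pm1\}^{J+1}$, on which $\det W$ has sign $\tau_l$ throughout $I_l$.

**Step 3: every sign pattern occurs.** Given $\tau$, choose a smooth $s:[0,1]\to[-1,1]$ that equals $\tau_l$ on $I_l$ and has $|s^{(r)}|\le Ch^{-r}$. We can arrange that $|s|=1$ outside at most $J$ intervals of length $h$, on which $g=\gamma$.

Put $f=\Pi(gs)$, and let $Z_\tau$ have rows $(u_i,f(t)v_i)$. This path is both centered and anchored. We have $\|(gs)^{(r)}\|^2\le C'+CJ\gamma^2h^{1-2r}$. By (A.1) and (A.3),

$$\sup|f-gs|\le C'\sqrt h,\qquad\int_0^1|f^2-g^2|+\mathcal P(Z_\tau)\le CJ\gamma^2h+C'h^{3/2}.$$

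At $(Z_\tau,0)$, the array $\delta_{ij}=(g^2-f^2)(v_i-v_j)^2$ is deterministic and bounded, and

$$\operatorname{Var}\nu(\delta)=\frac{2}{nN}\langle e^{\theta^*}\delta^2\rangle\le\frac{C'h}{nN}\le\frac{C'h^4}n .$$

By Chebyshev's inequality, $|\nu(\delta)|\le C'h^2$ for all $\tau$ with probability at least $1-1/n$. Therefore

$$\mathcal L(Z_\tau,0)-\mathcal L^*\le C_3J\gamma^2h+C'h^{3/2}.$$

Choose $\gamma\in(0,1)$ with $C_3J\gamma^2\le c_1c_2/4$, and then $A$ large. Since $W=\operatorname{diag}(1,f/g)$, we conclude that $(Z_\tau,0)\in\mathcal U_\tau$.

**Step 4: the local minimizers.** The objective is coercive and weakly lower semicontinuous in $H^r$, and weak convergence in $H^r$ implies uniform convergence. Each $\mathcal U_\tau$ is therefore weakly compact, and $\mathcal L$ attains its minimum on it. Points near this minimizer have the same signs, so they lie in $\mathcal U_\tau$ or outside $\mathcal U$. The minimizer is thus a local minimizer of $\mathcal L$.

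A rigid motion can only replace $\tau$ by $\pm\tau$. The nonconstant patterns therefore give $2^J-1$ inequivalent local minimizers.

Fix one of them. At every time and for every $O\in O(2)$, whether or not $Z$ is centered,

$$|Z-Z^*O|\ge|Z^*(W-O)|\ge c'\|W-O\|_{\rm op}.$$

For constant $O$, some $I_l$ has $\tau_l\det O<0$, and there $\|W-O\|_{\rm op}\ge1$. This proves the first bound in (3.4). Since $\det W$ changes sign, it vanishes somewhere. By Step 2, $W$ is at distance at least $1/2$ from $O(2)$ on an interval of length $c'h$. This proves the second bound. ∎

## Appendix C. Proof of Proposition 5

Let $\|V\|_{H^r}=1$. By (B.1), $|D_Z^2\mathcal L[V,V]|\le C$ at every feasible point. Only the term $\langle e^\theta\rangle$ has a nonzero third derivative in $Z$. The third directional derivatives of $e^{-|x|^2}$ along unit vectors are bounded independently of the dimension, and $\sup_{i,t}|v_i(t)|\le C\sqrt n$. Hence

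$$|D_Z^3\mathcal L[V,V,V]|\le C\langle|v_{ij}|^3\rangle\le C\sqrt n .$$

The second derivative of $s\mapsto\mathcal L(Z,\beta+s(\beta'-\beta))$ on $[0,1]$ is also at most $C$.

If the first or third inequality of (2.4) fails, a step of size $c\varepsilon^2$ lowers $\mathcal L$ by at least $c\varepsilon^4$. If the second fails, choose the sign of $V$ so that $D_Z\mathcal L[V]\le0$. A step of size $c\varepsilon^2/\sqrt n$ then lowers $\mathcal L$ by at least $c\varepsilon^6/n$.

Finally, $\mathcal L\ge-2B\,\mathbb M1\ge-C$ by part 2 of Lemma 6. The number of steps is therefore at most $Cn\varepsilon^{-6}(1+|\mathcal L(Z_0,\beta_0)|)$. ∎
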